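# Cardinality-Restricted Antichains and Stable Sets in Perfect Graphs: Fixed-Parameter Approximation Schemes for Optimization and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three problems are studied for a perfect graph on $n$ vertices and a parameter $\kappa$. They concern stable sets, and so include antichains and chains of a poset as special cases. *Selection:* Given $\kappa$ nested lists of vertices, choose distinct, pairwise nonadjacent representatives. We solve this problem deterministically in time $2^{O(\kappa^2)}n^{O(1)}$. *Optimization:* Given nonnegative weights, find a heaviest stable set of size at most $\kappa$. We give a fixed-parameter approximation scheme. We also give exact algorithms, which run in fixed-parameter time when there are polylogarithmically many distinct weights, and in expected fixed-parameter time when arbitrary weights are assigned to the vertices in random order. *Counting:* We estimate the number of stable sets of size $\kappa$ within a factor $1\pm\varepsilon$, and sample one almost uniformly, in randomized time $2^{O(\kappa^2)}(n/\varepsilon)^{O(1)}$. All of these results rest on a parity argument for faces of the stable set polytope.

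## 1. Introduction

The theory of perfect graphs extends Dilworth's theorem to a min–max relation between weighted stable sets and clique covers, and Grötschel, Lovász and Schrijver [1988] showed that both sides can be computed in polynomial time. We ask how much of this tractability survives a restriction on cardinality. For a perfect graph $G=(V,E)$ on $n$ vertices and a positive integer $\kappa$, we consider three problems:

(1) given lists $W_1\subseteq W_2\subseteq\dots\subseteq W_\kappa\subseteq V$, find distinct, pairwise nonadjacent vertices $s_1,\dots,s_\kappa$ with $s_i\in W_i$, or decide that there are none;

(2) given nonnegative rational vertex weights, find a heaviest stable set with at most $\kappa$ vertices;

(3) count the stable sets with exactly $\kappa$ vertices.

We call these the **N**ested **L**ist **S**table set (NLS) Problem, the **M**aximum **W**eight **L**imited-size **S**table set (MWLS) Problem, and the problem of **C**ounting **L**imited-size **S**table sets (CLS). Complements of perfect graphs are perfect, so everything we prove holds for cliques as well.

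Problem 2 contains the two optimization problems of Shum and Trotter [1991], on chains and on antichains of limited size in a poset. They solved the chain problem by dynamic programming. For the antichain problem they derived facets and tested a cutting plane method on randomly weighted posets. Problem 1 also has a meaning in their scheduling model. If $\kappa$ machines are ordered by capability and machine $i$ can process the jobs in $W_i$, then NLS asks for mutually independent jobs that occupy every machine.

Enumeration solves each problem in about $n^\kappa$ steps, and each is NP-hard when $\kappa$ is part of the input. We therefore seek *fixed-parameter* algorithms, whose running time is a function of $\kappa$ times a polynomial of degree independent of $\kappa$. With $\ell$ denoting the input length, we prove the following for all perfect graphs.

- NLS is solvable in time $2^{O(\kappa^2)}n^{O(1)}$ (Theorem 3.4).
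- MWLS can be approximated within a factor $1-\varepsilon$ in time $2^{O(\kappa^2)}\varepsilon^{-\kappa}\ell^{O(1)}$ (Theorem 4.2).
- MWLS can be solved exactly in time $2^{O(\kappa^2)}d^\kappa\ell^{O(1)}$ when there are $d$ distinct weights (Theorem 4.1), and in expected fixed-parameter time when the weights are assigned in random order (Theorem 4.4).
- CLS has a randomized approximation scheme, and an almost uniform sampler, running in time $2^{O(\kappa^2)}(n/\varepsilon)^{O(1)}$ (Theorem 5.2).

The closest earlier result on optimization is a polynomial-time factor 2 approximation for perfect graphs by Doron-Arad and Shachnai [2023]. They show that this factor is optimal for polynomial time under the Small Set Expansion Hypothesis, even for bipartite graphs.

For counting, Curticapean et al. [2019] gave a fixed-parameter approximation scheme in bipartite graphs. It uses the fact that a random $\kappa$-set of a large bipartite graph is stable with probability $2^{-O(\kappa)}$, which fails for general posets. Dyer and Müller [2019] count stable sets exactly in cocomparability graphs, and Dyer et al. [2021] count them approximately in a class containing the claw-free perfect graphs. We know of no earlier fixed-parameter counting scheme for all perfect graphs, or for antichains in all posets.

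The general reductions from counting to decision do not supply one. The reduction of Dell, Lapinskas and Meeks [2022a] requires an algorithm for *disjoint* lists, and that problem is W[1]-hard already for posets of height two. They also prove [2022b] that a decision oracle without lists must in general be called $n^{\Omega(\kappa)}$ times, up to a factor depending on $\kappa$. Nested lists lie between these two cases: they are tractable in perfect graphs, and they suffice for counting.

Section 2 records the limits on what can be expected. Section 3 contains the polyhedral argument and solves NLS. Sections 4 and 5 apply it to optimization and counting.

Throughout, $n\ge2$, $\kappa\le n$, $[m]=\{1,\dots,m\}$, and logarithms are binary. A *$k$-stable set* is a stable set with exactly $k$ vertices. Powers of logarithms are absorbed by the inequality

$$(\log 2n)^t\le 2n\,(2t)^t\qquad(t=1,2,\dots),\tag{1.1}$$

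which follows from $x^t\le t!\,e^x$ with $x=\ln 2n$.

## 2. Computational Complexity of NLS, MWLS and CLS

Kalra et al. [2017] proved that MWLS is NP-hard in bipartite graphs. The following standard reductions give the forms of hardness that match our algorithms.

**Theorem 2.1** Consider comparability graphs of posets of height two, with $\kappa$ part of the input. Then NLS is NP-hard with two distinct lists, and MWLS is NP-hard with two distinct weights. If the lists need not be nested, Problem 1 is W[1]-hard with parameter $\kappa$, even with two distinct lists.

**Proof:** Let $(A,F)$ be a graph in which we seek a clique of size $q\ge4$. We may assume that $|A|>q$ and $|F|\ge\binom q2$. Order $A\cup F$ by placing each vertex below its incident edges, and put $\kappa=|A|-q+\binom q2$.

An antichain omitting $r$ elements of $A$ has size at most $|A|-r+\binom r2$, which is less than $\kappa$ for $r<q$. Hence a $q$-clique exists if and only if some antichain of size $\kappa$ has at least $|A|-q$ elements in $A$. This is an instance of NLS with lists $A$ and $A\cup F$. It is also an instance of MWLS: put $M=|A|+1$, give weight $M+1$ to the elements of $A$ and weight $M$ to those of $F$, and ask for total weight at least $M\kappa+|A|-q$.

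Finding $K_{k,k}$ in a bipartite graph with sides $A,B$ is W[1]-hard (Lin [2018]). For $a\in A$ and $b\in B$, put $a<b$ when they are nonadjacent. Using each of $A$ and $B$ as a list $k$ times proves the last assertion. ■

For bipartite graphs, Curticapean et al. [2019] show that exact solution of CLS is #W[1]-complete and that approximation within any polynomial factor is NP-hard. Thus, under the usual complexity assumptions, Theorem 5.2 can be made neither exact nor polynomial-time.

## 3. Faces of Stable Set Polytopes

We use two classical facts. First, replacing vertices of a perfect graph by cliques of twins preserves perfection (Lovász [1972]). The second is the algorithmic form of the weighted min–max relation.

**Theorem 3.1** (Grötschel, Lovász and Schrijver [1988], Section 9.4) Given a perfect graph with nonnegative integer weights $c$ in binary, one can find in polynomial time a stable set of maximum weight $\alpha$, together with cliques $C_1,\dots,C_m$ and positive integers $y_1,\dots,y_m$ such that

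$$\sum_{r=1}^m y_r=\alpha,\qquad \sum_{r:\,v\in C_r}y_r\ge c(v)\quad\text{for every vertex }v.\tag{3.1}$$

**Layers.** Fix an instance of NLS and put $X_i=W_i\times\{i\}$. Let $H$ be the graph on $X_1\cup\dots\cup X_\kappa$ in which distinct vertices $(u,i)$ and $(v,j)$ are adjacent when $u=v$ or $uv\in E$. By the first fact, $H$ is perfect.

A stable set of $H$ projects injectively onto a stable set of $G$. The solutions of the instance therefore correspond to the stable sets of $H$ with exactly one vertex in each layer $X_i$. The nesting of the lists is used only in the following observation.

**Lemma 3.2** Let $0\le j<\kappa$. If a stable set of $H$ meets each of $X_1,\dots,X_j$ and has at least $\kappa-j$ vertices in $X_{j+1}$, then it yields a solution of NLS.

**Proof:** Take one vertex from each of the first $j$ layers and $\kappa-j$ vertices from $X_{j+1}$. The latter project into $W_{j+1}$, which is contained in every later list. ■

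**Frames.** We would like to require that a stable set meet each of the first $j$ layers. Imposing these inequalities directly can destroy integrality. Requiring it to meet given *cliques* is harmless, since that defines a face of the stable set polytope. We shall construct faces on which the layers are met for reasons of parity.

Let $\Phi=(V_1,\dots,V_j;\mathcal K)$, where $V_i\subseteq X_i$ and $\mathcal K$ is a set of cliques of $H$ contained in $L=V_1\cup\dots\cup V_j$. The empty clique is allowed. Write

$$\mathcal F(\Phi)=\{T\subseteq L:\ T\text{ is stable and meets every }K\in\mathcal K\}.$$

We call $\Phi$ a *$j$-frame* if $|T\cap V_i|$ is odd for all $T\in\mathcal F(\Phi)$ and all $i\le j$. Taking $L=\emptyset$ and $\mathcal K=\emptyset$ gives a $0$-frame $\Phi_0$ with $\mathcal F(\Phi_0)=\{\emptyset\}$.

An *extension* of a $j$-frame $\Phi$ is a stable set $T\cup\{x\}$ in which $x\in X_{j+1}$ and $T\in\mathcal F(\Phi)$ has exactly one vertex in each $V_i$.

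**Lemma 3.3** Given a $j$-frame $\Phi=(V_1,\dots,V_j;\mathcal K)$ with $j<\kappa$, one can obtain in time $2^j(n+|\mathcal K|)^{O(1)}$ either

(a) a solution of NLS, or

(b) a collection of at most $2^j(\kappa\log 2n)^{O(1)}$ $(j+1)$-frames, each with at most $|\mathcal K|+n^{O(1)}$ cliques, such that every extension of $\Phi$ belongs to $\mathcal F(\Phi')$ for some $\Phi'$ in the collection.

If $j=\kappa-1$ and $\Phi$ has an extension, then (a) occurs. All implied constants are absolute.

**Proof:** Put $X=X_{j+1}$ and $M=n+1$. Give each vertex of $X$ weight $c(v)=1$, and each $v\in L$ weight

$$c(v)=M\cdot|\{K\in\mathcal K:v\in K\}|.$$

A stable set meets a clique at most once. Hence every stable $S\subseteq L\cup X$ satisfies

$$c(S)=M\cdot|\{K\in\mathcal K:K\cap S\ne\emptyset\}|+|S\cap X|.\tag{3.2}$$

Apply Theorem 3.1 to $H[L\cup X]$. This graph has at most $n^2$ vertices, so $|\mathcal K|\le2^{n^2}$ and the weights have $O(n^2)$ bits. Thus $m\le n^{O(1)}$, with an exponent independent of $j$ and $\kappa$.

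If $X=\emptyset$ or $\alpha<M|\mathcal K|$, then $\Phi$ has no extension and we return the empty collection. Otherwise write $\alpha=M|\mathcal K|+b$. Since $|X|<M$, equation (3.2) shows that the optimal stable set $S$ meets every member of $\mathcal K$ and has $b$ vertices in $X$. So $S\cap L\in\mathcal F(\Phi)$, and $S$ meets each of $V_1,\dots,V_j$.

If $b\ge\kappa-j$, Lemma 3.2 gives outcome (a). The existence of an extension implies $b\ge1$, which proves the assertion about $j=\kappa-1$. From now on we assume $b<\kappa-j$.

*Few cliques are missed.* For $T\in\mathcal F(\Phi)$, let $Z(T)=\{r\in[m]:C_r\cap T=\emptyset\}$. By (3.1),

$$M|\mathcal K|=c(T)\le\sum_{r=1}^m y_r|C_r\cap T|=\alpha-\sum_{r\in Z(T)}y_r .$$

The $y_r$ are positive integers, so

$$|Z(T)|\le b<\kappa.\tag{3.3}$$

*Isolating a missed clique.* We hash modulo small primes, as in Fredman, Komlós and Szemerédi [1984]. Let $\mathcal D$ consist of all residue classes in $[m]$ modulo each of the first $\lfloor\kappa\log m\rfloor+1$ primes. Then $|\mathcal D|\le(\kappa\log 2n)^{O(1)}$.

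Suppose $z\in Z\subseteq[m]$ and $|Z|\le\kappa$. The product of the numbers $|z-z'|$ over $z'\in Z\setminus\{z\}$ is at most $m^\kappa$, so it has at most $\kappa\log m$ prime divisors. One of our primes therefore divides none of these differences, and

$$D\cap Z=\{z\}\quad\text{for some }D\in\mathcal D.\tag{3.4}$$

*The new frames.* For $D\in\mathcal D$ and $v\in L\cup X$, put $a_D(v)=|\{r\in D:v\in C_r\}|$. All congruences below are modulo 2. For each $D\in\mathcal D$ and each $p\in\{0,1\}^j$ satisfying

$$p_1+\dots+p_j+1\equiv|D|,\tag{3.5}$$

define

$$V_i'=\{v\in V_i:a_D(v)\equiv p_i\}\quad(i\le j),\qquad V'_{j+1}=\{v\in X:a_D(v)\equiv1\}.$$

Let $L'$ be the union of these sets, and put

$$\mathcal K'=\{K\cap L':K\in\mathcal K\}\cup\{C_r\cap L':r\in D\}.$$

We return all the resulting $\Phi'=(V_1',\dots,V_{j+1}';\mathcal K')$. Their number, their sizes and the time spent are as claimed.

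*Each $\Phi'$ is a frame.* Let $S\in\mathcal F(\Phi')$. Then $S\cap L\in\mathcal F(\Phi)$, so $|S\cap V_i'|=|S\cap V_i|$ is odd for $i\le j$. Moreover, $S$ meets each $C_r$ with $r\in D$ exactly once. Consequently

$$|D|=\sum_{v\in S}a_D(v)\equiv p_1+\dots+p_j+|S\cap V'_{j+1}|.$$

Comparison with (3.5) shows that $|S\cap V'_{j+1}|$ is odd.

*Every extension is retained.* Let $T\cup\{x\}$ be an extension, with $T=\{t_1,\dots,t_j\}$ and $t_i\in V_i$. Since $c(x)=1$, some $C_z$ contains $x$. Every clique containing $x$ misses $T$, so in particular $z\in Z(T)$. By (3.3) and (3.4), there is a $D\in\mathcal D$ with $D\cap Z(T)=\{z\}$.

For this $D$ we have $a_D(x)=1$, and $T\cup\{x\}$ meets each $C_r$ with $r\in D$ exactly once. Thus $\sum_i a_D(t_i)+1=|D|$, and the residues $p_i\equiv a_D(t_i)$ satisfy (3.5). For the corresponding frame, $T\cup\{x\}$ is contained in $L'$ and meets every member of $\mathcal K'$. ■

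**Theorem 3.4** NLS can be solved deterministically in perfect graphs in time $2^{O(\kappa^2)}n^{O(1)}$.

**Proof:** Start from $\Phi_0$. For $j=0,\dots,\kappa-1$, apply Lemma 3.3 to every $j$-frame produced. Stop if outcome (a) occurs, and report that there is no solution if it never does.

Suppose a solution exists, and let $\{x_1,\dots,x_\kappa\}$, with $x_i\in X_i$, be the corresponding stable set of $H$. Unless the algorithm has already found a solution, induction using (b) shows that for each $j<\kappa$ it produces a $j$-frame $\Phi$ with $\{x_1,\dots,x_j\}\in\mathcal F(\Phi)$. For $j=\kappa-1$ this frame has an extension, so (a) occurs.

Each frame has at most $\kappa\, n^{O(1)}$ cliques. The number of frames is at most $2^{\kappa^2/2}(\kappa\log 2n)^{O(\kappa)}$, which is at most $2^{O(\kappa^2)}n$ by (1.1). ■

## 4. Algorithms for MWLS

In this section $G$ is perfect, $w$ is a nonnegative rational weight function, and $\ell\ge n$ is the input length.

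**Few distinct weights.** Thresholds on the weights define nested lists.

**Theorem 4.1** Suppose $w$ takes at most $d$ distinct values. In time $2^{O(\kappa^2)}d^\kappa\ell^{O(1)}$ one can find, for each $k\le\kappa$, a heaviest $k$-stable set of the perfect graph $G$, or decide that none exists. In particular, MWLS can be solved within this time.

**Proof:** For each sequence $\theta_1\ge\dots\ge\theta_k$ of values of $w$, apply Theorem 3.4 to the lists $W_i=\{v:w(v)\ge\theta_i\}$. Keep the heaviest set found. One of these sequences consists of the weights of an optimal $k$-stable set. That instance has a solution, and each of its solutions has weight at least $\sum_i\theta_i$. ■

By (1.1), this is a fixed-parameter bound whenever $d\le(\log 2n)^{O(1)}$, however large the weights themselves are.

**Arbitrary weights.** Rounding now gives an approximation scheme.

**Theorem 4.2** Given a perfect graph with nonnegative rational weights and $0<\varepsilon<1$, one can find in time $2^{O(\kappa^2)}\varepsilon^{-\kappa}\ell^{O(1)}$ a stable set of size at most $\kappa$ whose weight is at least $1-\varepsilon$ times the optimum of MWLS.

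**Proof:** Let $w_{\max}$ be the largest weight, which we may assume is positive. Round each weight down to a multiple of $\varepsilon w_{\max}/\kappa$. At most $2\kappa/\varepsilon$ values remain, and we apply Theorem 4.1. A feasible set loses at most $\varepsilon w_{\max}$ in the rounding, while the optimum is at least $w_{\max}$. ■

**Randomly assigned weights.** We next allow any perfect graph and any multiset of $n$ weights, but distribute the weights over the vertices uniformly at random. Independent, identically distributed weights have this form once their multiset is fixed.

A *ranking* is a bijection $\rho:V\to[n]$. For $\mathcal A\subseteq V^h$, call $a\in\mathcal A$ *minimal* if no other $a'\in\mathcal A$ satisfies $\rho(a_i')\le\rho(a_i)$ for all $i$. The next lemma adapts the bound of Bentley et al. [1978] on maxima of independent random vectors to tuples that share entries.

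**Lemma 4.3** For fixed $\mathcal A\subseteq V^h$ and a uniformly random ranking, the expected number of minimal members of $\mathcal A$ is at most $h^{2h}(\log 2n)^h$.

**Proof:** First let $\mathcal A\subseteq U_1\times\dots\times U_g$, where the $U_i$ are disjoint. The orders induced on the $U_i$ are then independent and uniform. We prove the bound $(\log 2n)^g$ by induction on $g$, the case $g=0$ being trivial.

List $U_g$ as $v_1,v_2,\dots$ in order of increasing rank. Let $\mathcal B_r$ be the set of $(g-1)$-tuples $b$ such that $(b,v_i)\in\mathcal A$ for some $i\le r$. If $(b,v_r)$ is minimal, then

(i) $b$ is minimal in $\mathcal B_r$, and

(ii) $v_r$ is the only $v\in\{v_1,\dots,v_r\}$ with $(b,v)\in\mathcal A$.

Condition on the unordered set $\{v_1,\dots,v_r\}$, which determines $\mathcal B_r$. For each $b$, event (ii) has probability at most $1/r$ and is independent of (i). By induction, the expected number of minimal members is at most $(\log 2n)^{g-1}\sum_{r\le n}1/r\le(\log 2n)^g$.

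For general $\mathcal A$, note that a minimal member remains minimal in any subfamily containing it. Divide $\mathcal A$ into at most $h^h$ classes according to which coordinates are equal. Within a class, delete repeated coordinates to obtain tuples with $g\le h$ distinct entries. Now color $V$ uniformly at random with $g$ colors, independently of $\rho$, and retain the tuples whose $i$th entry has color $i$ for every $i$. Each tuple is retained with probability $g^{-g}$, and the first case applies to the retained family. Each class therefore has at most $g^g(\log 2n)^g$ minimal members in expectation. ■

**Theorem 4.4** There is a randomized algorithm that always solves MWLS exactly in perfect graphs and has the following property. For every perfect graph and every multiset of $n$ nonnegative rational weights, assigned to the vertices uniformly at random, its expected running time is $2^{O(\kappa^2\log 2\kappa)}\ell^{O(1)}$.

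**Proof:** Rank the vertices from heaviest to lightest, breaking ties at random. The resulting ranking $\rho$ is uniform. We treat each $k\in[\kappa]$ separately.

The *profile* $\pi(S)\in[n]^k$ of a $k$-stable set $S$ is the increasing sequence of its ranks. Call $S$ *efficient* if no other $k$-stable set $S'$ has $\pi(S')\le\pi(S)$ coordinatewise. If $k$-stable sets exist, then some heaviest one is efficient. It therefore suffices to list the efficient sets. Let $R$ be their number.

Say that $q\in[n]^k$ *passes* if $\pi(S)\le q$ for some $k$-stable set $S$. This can be tested by Theorem 3.4, using the nested lists

$$W_i=\{v:\rho(v)\le\min(q_i,\dots,q_k)\}.$$

The minimal passing vectors are exactly the profiles of efficient sets.

Suppose a collection $\mathcal P$ of efficient sets has been found; initially it is empty. A *candidate* is a vector $q\in[n]^k$ such that

- $q_i\in\{n\}\cup\{\pi_i(S)-1:S\in\mathcal P\}$ for each $i$, and
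- no $S\in\mathcal P$ has $\pi(S)\le q$.

Test all candidates. If one passes, lower its coordinates one unit at a time for as long as this is possible without failing the test. After $O(k^2n)$ tests we reach the profile of an efficient set outside $\mathcal P$. Add it to $\mathcal P$ and repeat.

To see that no efficient set is overlooked, let $S^*\notin\mathcal P$ be efficient. For each $S\in\mathcal P$ there is an $i$ with $\pi_i(S^*)\le\pi_i(S)-1$. Rounding each coordinate of $\pi(S^*)$ up to the nearest permitted value therefore gives a candidate that passes. Hence all efficient sets are found, using $O(k^2n(R+1)^{k+1})$ tests.

It remains to bound $\mathbb E\,R^{k+1}$. Put $h=k(k+1)$. Let $\mathcal A\subseteq V^h$ consist of all concatenations of $k+1$ blocks, each an ordering of a $k$-stable set. This family does not depend on $\rho$.

Take any sequence of $k+1$ efficient sets, write each in order of increasing rank, and concatenate. The result $a$ is minimal in $\mathcal A$. Indeed, suppose $a'\in\mathcal A$ has no larger rank in any coordinate. Then each block of $a'$ has profile at most that of the corresponding block of $a$, so it consists of the same vertices. The sums of ranks are therefore equal, which forces $a'=a$. Lemma 4.3 and (1.1) now give

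$$\mathbb E\,R^{k+1}\le h^{2h}(\log 2n)^h\le2^{O(\kappa^2\log 2\kappa)}n.\qquad ■$$

## 5. A Random Weighting Algorithm for CLS

**A coarse estimate.** Barvinok and Samorodnitsky [2007] showed that the maximum of a random weight function over a set family carries information about the size of the family; see also Hazan and Jaakkola [2012]. We need a version of their idea with only logarithmically many distinct weights, so that Theorem 4.1 applies. Put

$$h=\lceil\log 2n\rceil,\qquad B=(100\kappa h)^\kappa.$$

**Lemma 5.1** Let $\mathcal S$ be a nonempty family of $k$-subsets of $V$, where $1\le k\le\kappa$. Choose independent weights $w(v)\in\{0,\dots,h\}$ with $\Pr[w(v)\ge r]=2^{-r}$ for $r=0,\dots,h$. Let $\mu=\max_{S\in\mathcal S}w(S)$. Then, with probability at least $3/4$,

$$|\mathcal S|/B\le2^\mu\le B\,|\mathcal S|.$$

**Proof:** We have $\mathbb E\,2^{w(v)}=1+h/2\le h$. Hence $\mathbb E\,2^\mu\le\sum_{S\in\mathcal S}\mathbb E\,2^{w(S)}\le h^k|\mathcal S|$. By Markov's inequality, the upper bound fails with probability at most $1/8$.

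For the lower bound, averaging over all colorings gives a partition $U_1,\dots,U_k$ of $V$ such that at least $(k!/k^k)|\mathcal S|\ge e^{-k}|\mathcal S|$ members of $\mathcal S$ have one vertex in each part. Fix this partition before the weights are drawn, and let $\mathcal S_0$ be the family of these members. Put $\gamma=1/(32\kappa)$.

We reveal the weights one part at a time. Suppose a nonempty family $\mathcal S_{i-1}\subseteq\mathcal S_0$ has been determined by the weights on $U_1,\dots,U_{i-1}$. For $v\in U_i$, let $p_v$ be the fraction of its members that contain $v$, so that $\sum_{v\in U_i} p_v=1$. Call $v$ *good* if $2^{w(v)}p_v\ge\gamma$.

If $p_v\ge1/(2n)$, then $\gamma/p_v\le2^h$, so $v$ is good with probability at least $\min\{1,p_v/(2\gamma)\}$. The values $p_v$ of these vertices sum to at least $1/2$. By independence, the probability that no vertex of $U_i$ is good is at most

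$$e^{-1/(4\gamma)}=e^{-8\kappa}\le\frac1{8\kappa}.$$

If there is a good vertex, let $v_i$ be the first one in a fixed order, and put $\mathcal S_i=\{S\in\mathcal S_{i-1}:v_i\in S\}$. This family is nonempty.

All $k$ steps succeed with probability at least $7/8$. In that case $\mathcal S_k$ has the single member $\{v_1,\dots,v_k\}$, and $\prod_i p_{v_i}=1/|\mathcal S_0|$. Therefore

$$2^\mu\ge\prod_{i=1}^k2^{w(v_i)}\ge\gamma^k|\mathcal S_0|\ge(32e\kappa)^{-\kappa}|\mathcal S|\ge|\mathcal S|/B.\qquad ■$$

**Refining the estimate.** We improve the factor $B$ to $1\pm\varepsilon$ by repeatedly splitting and resampling a list of subproblems. This step follows the method of Dell, Lapinskas and Meeks [2022a].

**Theorem 5.2** Let $G$ be perfect and let $0<\varepsilon,\delta<1$.

(a) In randomized time $2^{O(\kappa^2)}(n/\varepsilon)^{O(1)}\log(2/\delta)$ one can compute a number that, with probability at least $1-\delta$, is within a factor $1\pm\varepsilon$ of the number of $\kappa$-stable sets of $G$.

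(b) If $G$ has a $\kappa$-stable set, then in randomized time $2^{O(\kappa^2)}(n/\varepsilon)^{O(1)}$ one can generate one whose distribution is within total variation distance $\varepsilon$ of uniform.

**Proof:** A *subproblem* is a pair $I=(U,k)$ with $U\subseteq V$ and $0\le k\le\kappa$. Let $N(I)$ be the number of $k$-stable sets of $G[U]$. When $k=0$ this number is $1$, and we use it as its own estimate.

For $k\ge1$, Theorem 4.1 decides whether $N(I)=0$ and, if not, computes the number $\mu$ of Lemma 5.1. There are only $h+1$ possible weights, so by (1.1) this takes time $2^{O(\kappa^2)}n^{O(1)}$. The median of an odd number $O(\log(1/\beta))$ of independent trials is then a power of two that lies in $[N(I)/B,\,BN(I)]$ with probability at least $1-\beta$.

If $v\in U$ and $k\ge1$, let $U_v$ be obtained from $U$ by deleting $v$ and its neighbors. Then

$$N(U,k)=N(U\setminus\{v\},k)+N(U_v,k-1).\tag{5.1}$$

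To *split* a subproblem at $v$ is to replace it by the two on the right. If $v\notin U$ or $k=0$, splitting leaves it unchanged.

For (a), put $\eta=\varepsilon/(2n)$, and let $m$ be the least power of two with $m\ge8nB^2/\eta^2$. We maintain a list of at most $m$ subproblems $I_i$ with positive coefficients $a_i$. Its *value* is $Z=\sum_i a_iN(I_i)$. Initially the list contains only $(V,\kappa)$, with coefficient $1$. For each vertex $v$ in turn, perform the following round.

1. Split every entry at $v$, giving its coefficient to both parts. Discard entries with $N(I_i)=0$. These operations preserve $Z$. If the list is now empty, output $0$.
2. Compute a coarse estimate $e_i$ of each $N(I_i)$, with $\beta=1/(16mn)$. Put $A=\sum_i a_ie_i$.
3. Form a new list by $m$ independent draws. Each draw selects $I_i$ with probability $a_ie_i/A$ and gives it coefficient $A/(me_i)$.

Condition on everything before step 3, and suppose the estimates of this round are within a factor $B$. One draw contributes $\xi=AN(I_i)/(me_i)$ to the new value $Z'$, and $\mathbb E\,\xi=Z/m$. Since $A\le BZ$ and $N(I_i)/e_i\le B$, we also have $0\le\xi\le B^2Z/m$. Thus

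$$\mathbb E\,Z'=Z,\qquad \operatorname{Var}Z'\le m\,\mathbb E\,\xi^2\le B^2Z^2/m.$$

By Chebyshev's inequality, $|Z'-Z|>\eta Z$ has probability at most $1/(8n)$.

At most $2mn$ coarse estimates are computed in all. So with probability at least $3/4$ they are all within a factor $B$, and every round changes the value by a factor in $[1-\eta,1+\eta]$. The final value is then within a factor $1\pm\varepsilon$ of $N(V,\kappa)$. After the last round every entry has $k=0$ or $U=\emptyset$, so this value can be computed exactly. Taking the median of $O(\log(2/\delta))$ runs gives the required confidence.

By (1.1), $m\le2^{O(\kappa^2)}(n/\varepsilon)^{O(1)}$. All coefficients are dyadic rationals, and their lengths grow by $O(\kappa h+\log m)$ bits per round. The draws can be made with fair coins by rejection, truncated at a negligible cost in error probability. This proves the time bound.

For (b) we use the reduction of Jerrum, Valiant and Vazirani [1986]. The estimate in (a) is positive exactly when the true count is positive, because an entry with positive count always has a part with positive count.

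Start from $(V,\kappa)$ and split at each vertex in turn. At each proper split, estimate both terms of (5.1) by (a), with relative error and failure probability $\varepsilon/(4n)$. Follow one term with probability proportional to its estimate, and add $v$ to the output when the second term is chosen. The output is a $\kappa$-stable set, and with exact counts it would be uniform. When both estimates are accurate, a single choice differs from the exact choice by at most $\varepsilon/(2n)$ in total variation. Some estimate is inaccurate with probability at most $\varepsilon/2$. The total error is therefore at most $\varepsilon$. ■

## 6. Concluding Remarks

The extreme points of the antichain polytope of Shum and Trotter [1991] are the antichains of size at most $\kappa$. Applying Theorem 5.2 to each size, we can approximately count these points and sample them almost uniformly in fixed-parameter time, for every poset. Vertex activities can also be included. Replacing each vertex $v$ by a clique of $\lambda_v$ twins gives an approximation scheme for $\sum_S\prod_{v\in S}\lambda_v$, summed over the $\kappa$-stable sets of a perfect graph, when the $\lambda_v$ are positive integers given in unary.

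Sections 4 and 5 use perfection only through Theorem 3.4, applied to induced subgraphs. Their conclusions therefore hold, with a different dependence on $\kappa$, in any hereditary class of graphs for which NLS is fixed-parameter tractable.

Two questions are not settled here. We have not given an exact fixed-parameter algorithm for MWLS in perfect graphs when the weights take many values and are placed adversarially. We also do not know whether the factor $2^{O(\kappa^2)}$ in Theorem 3.4 can be reduced. It arises from guessing one parity for each pair of layers, and the other choices in the search contribute only $\kappa^{O(\kappa)}n^{O(1)}$.
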